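# POINTWISE WEIGHTS IN OPTIMIZATION-BASED DOMAIN DECOMPOSITION VIA DIRICHLET CONTROL: A FOUR-SOLVE PRECONDITIONER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometrically convergent gradient algorithms of Du and Gunzburger call both Dirichlet and Neumann subdomain solvers. For their Poisson model problem, we ask what can be achieved with Dirichlet solvers alone, if the coupling program may only combine interface data linearly and multiply them pointwise by weights. In dimension $d\ge3$, when a subdomain lies under a graph over a flat interface, a combination of four Dirichlet solves lies between $1/4$ and $1$ times its Neumann-to-Dirichlet map. Three solves with smooth weights cannot give a contractive iteration there. For linear elements on quasi-uniform meshes of a convex polyhedron, one face of which is the interface, the construction gives a mesh-independent rate. For smooth closed interfaces we treat the continuous problem. Smooth weights yield geometric convergence if $d\ge3$. If $d=2$, no finite set of $C^\infty$ weights does, even with adaptive coefficients, whereas $C^m$ weights suffice for every finite $m$.

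**Key words.** domain decomposition, nonoverlapping subdomains, Dirichlet control, Steklov–Poincaré operator, commutator, lower bound

**AMS subject classifications.** 65N55, 65N30, 65F08, 65K10

## 1. Introduction.

A program that couples two existing simulation codes often has little access to either. It may be able to prescribe interface values and read back fluxes, and nothing more. It is natural to ask how fast such a coupling can converge.

Du and Gunzburger [6] obtain a family of coupling algorithms by applying a gradient method to an interface mismatch functional. Their results display a trade-off [6, section 3.4]. The algorithms with a mesh-independent rate use both Dirichlet and Neumann solvers, while those using one type of solver slow down under refinement. For the continuous problem, the basic Dirichlet-only iteration is not globally convergent for any constant step [6, section 4.2]. Variable steps are suggested there as a possible remedy, and operator-valued steps are proposed in [6, section 6].

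We show that pointwise multiplication on the interface can remove this trade-off, and we prove lower bounds on what is needed to do so. Section 2 gives the construction for a flat interface, and section 3 gives its finite element form. Section 4 treats interior subdomains. Section 5 contains the lower bounds and an example showing that the planar one is sharp.

### 1.1. The model problem.

Consider
$$-\operatorname{div}(a\nabla u)=f\quad\text{in }\Omega\subset\mathbf R^d,\qquad u=0\quad\text{on }\partial\Omega .$$
The bounded domain $\Omega$ is divided into Lipschitz subdomains $\Omega_1,\Omega_2$ with interface $\Gamma_0$, and $\Gamma_i=\partial\Omega_i\setminus\Gamma_0$. The coefficient is a constant $a_i>0$ in $\Omega_i$, normalized so that $a_1=1$. Writing $x=(x',x_d)$, we use the following geometries.

- **(A1)** $\Omega_1\subset\{x_d>0\}$, and $\Gamma_0$ is a Lipschitz domain in $\{x_d=0\}$ with closure $\partial\Omega_1\cap\{x_d=0\}$.
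- **(A2)** (A1) holds, and $(x',t)\in\Omega_1$ implies $(x',s)\in\Omega_1$ for $0<s<t$. Examples are boxes, right prisms, and half-balls. Convexity is not required.
- **(A3)** $\overline\Omega_1\subset\Omega$, and $\Gamma_0=\partial\Omega_1$ is connected and of class $C^\infty$.

Let $W$ be the trace space, which is $H^{1/2}_{00}(\Gamma_0)$ under (A1) and $H^{1/2}(\Gamma_0)$ under (A3). The Steklov–Poincaré operator $\mathcal S_i:W\to W'$ sends a Dirichlet datum to the flux $a_i\,\partial u_i/\partial n_i$ of its harmonic extension vanishing on $\Gamma_i$. One application of $\mathcal S_i$ is one *Dirichlet solve*. The sum $\mathcal S=\mathcal S_1+\mathcal S_2$ is symmetric and coercive. We write $(\cdot,\cdot)$ for the $L^2(\Gamma_0)$ pairing and $\|e\|_{\mathcal S}^2=(\mathcal Se,e)$.

For a control $\lambda\in W$, the flux mismatch is $r(\lambda)=\mathcal S(\lambda-u|_{\Gamma_0})$. We study the iteration and error equation
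$$\lambda_{n+1}=\lambda_n-\alpha\,\mathcal B\,r(\lambda_n),\qquad e_{n+1}=(I-\alpha\mathcal B\mathcal S)e_n. \tag{1.1}$$
We call $\mathcal B$ a *pointwise scheme* if it is a finite sum of products of $\mathcal S_1$, $\mathcal S_2$, and multiplications by fixed functions, called *weights*. The Dirichlet-only algorithms of [6] are $\mathcal B=I$ and $\mathcal B=\mathcal S$.

The property we seek is
$$(\mathcal Bg,g)\ge c\|g\|_{W'}^2,\qquad |(\mathcal Bg,\tilde g)|\le C\|g\|_{W'}\|\tilde g\|_{W'}\qquad\forall\, g,\tilde g\in C_c^\infty(\Gamma_0). \tag{1.2}$$
If (1.2) holds, $\mathcal B$ extends by continuity to a map $W'\to W$, and (1.1) is understood in this sense. The iteration is then a strict contraction in $\|\cdot\|_{\mathcal S}$ for small $\alpha>0$. Conversely, strict contraction for some $\alpha>0$ implies (1.2), as one sees by putting $e=\mathcal S^{-1}g$. For symmetric $\mathcal B$, (1.1) is the gradient method of [6, section 4] for $\mathcal J(\lambda)=\frac12(\mathcal Br(\lambda),r(\lambda))$ in the $\mathcal S$ inner product.

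### 1.2. Features of the construction and earlier work.

In matrix terms, our main example multiplies each entry of the Schur complement by $-\frac12$ times the squared distance between the two nodes (for $d=3$). After a diagonal shift and scaling, the result is spectrally equivalent to the *inverse* of the Schur complement. The matrix is never formed, since its action costs four independent Dirichlet solves.

Mesh-independent preconditioners that avoid Neumann solves are well known. They use sine transforms [5], fractional powers of interface matrices [1], multilevel splittings [19], or integral operators [17, 20]. The Green's function method of Xu and Zhang [20] is the closest to ours in spirit. Each of these needs a separately implemented nonlocal operator on the interface. Among methods based on products with the Schur complement, banded probing has a mesh-dependent condition number [3]. Hierarchical recovery [13] uses a number of products that grows under refinement, and the recovered matrix must still be inverted. In our construction the Dirichlet solver performs every nonlocal operation.

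Several ingredients have precedents. Harrell and Yıldırım Yolcu [11] compute the double commutator of $\sqrt{-\Delta}$ with the coordinates in order to bound eigenvalues; their formula is the half-space case of our operator. Upper bounds for commutators of Dirichlet-to-Neumann maps are given in [8, 16]. The $L^2$ norm of the harmonic extension serves as an $H^{-1/2}$ norm in work on the biharmonic equation [2, 9], where its use requires interior values and volume sources. Section 4 uses an argument of Crouzeix [4], and the lumped mass scaling in section 3 follows Stevenson and van Venetië [18]. To our knowledge, the two-sided bound with absolute constants, the resulting algorithm, and the results of section 5 are new.

### 1.3. Notation.

We write $\|\cdot\|$ for the $L^2(\Omega_1)$ norm, $\|\cdot\|_G$ for the $L^2$ norm on another set $G$, and $\|\cdot\|_{s,\Gamma_0}$ for Sobolev norms on the interface. Let
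$$V=\{v\in H^1(\Omega_1):v=0\text{ on }\Gamma_1\},\qquad a(v,w)=\int_{\Omega_1}\nabla v\cdot\nabla w,$$
and let $\mathcal Rg\in V$ be the harmonic extension of $g\in W$. From now on $u$ denotes $\mathcal Rg$. We set
$$\|g\|_*=(g,\mathcal S_1^{-1}g)^{1/2}=\sup_{v\in V}\frac{(g,v)}{\|\nabla v\|},\qquad \|F\|_{-1}=\sup_{\varphi\in H_0^1(\Omega_1)}\frac{\langle F,\varphi\rangle}{\|\nabla\varphi\|},$$
the first norm being used only under (A1). Inequalities between symmetric operators refer to their quadratic forms, and $\sim$ denotes equivalence up to positive constants.

## 2. Domain decomposition algorithms via pointwise weights.

For $1\le j\le d$, define
$$\mathcal K_j=x_j\mathcal S_1x_j-\tfrac12\left(x_j^2\mathcal S_1+\mathcal S_1x_j^2\right)=-\tfrac12[x_j,[x_j,\mathcal S_1]].$$
We first compare these operators with $\|u\|^2$, and then compare $\|u\|$ with $\|g\|_*$.

### 2.1. The double commutator.

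**LEMMA 2.1.** *For $g\in W$,*
$$(\mathcal K_jg,g)=\|u\|^2-4\|\partial_ju\|_{-1}^2. \tag{2.1}$$

*Proof.* Let $z=x_ju-\mathcal R(x_jg)\in H_0^1(\Omega_1)$. Since $\Delta z=2\partial_ju$, we have $\|\nabla z\|=2\|\partial_ju\|_{-1}$. Harmonic functions are $a$-orthogonal to $H_0^1(\Omega_1)$, so
$$(\mathcal S_1x_jg,x_jg)=\|\nabla(x_ju)\|^2-\|\nabla z\|^2,\qquad(\mathcal S_1g,x_j^2g)=a(u,x_j^2u).$$
Subtract, and use the pointwise identity
$$|\nabla(x_ju)|^2-\nabla u\cdot\nabla(x_j^2u)=u^2.\qquad\square \tag{2.2}$$

**LEMMA 2.2.** *Under (A1), $\;4\sum_{j<d}\|\partial_ju\|_{-1}^2\le\|u\|^2$.*

*Proof.* For $k\ge0$ and $\psi\in H_0^1(0,\infty)$,
$$\int_0^\infty\frac{2k}{t}|\psi|^2\,dt\le\int_0^\infty\left(|\psi'|^2+k^2|\psi|^2\right)dt. \tag{2.3}$$
This is the classical ground state inequality for the hydrogen atom. For test functions it follows by expanding $\int|\psi'+(k-1/t)\psi|^2\ge0$ and integrating by parts, and it extends by density.

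Put $w=x_du$. Both $w$ and $x_d^2u$ belong to $H_0^1(\Omega_1)$, so (2.2) gives $\|\nabla w\|=\|u\|$. Let $\boldsymbol\varphi\in H_0^1(\Omega_1)^{d-1}$. Extend $w$ and $\boldsymbol\varphi$ by zero to the half-space and take Fourier transforms in $x'$. By the Cauchy–Schwarz inequality and (2.3) with $k=|\xi|$,
$$2\Big|\int u\sum_{j<d}\partial_j\varphi_j\Big|\le\iint\frac{2|\xi|}{x_d}|\hat w|\,|\hat{\boldsymbol\varphi}|\,dx_d\,d\xi\le\|\nabla w\|\,\|\nabla\boldsymbol\varphi\|.$$
Taking the supremum over $\|\nabla\boldsymbol\varphi\|=1$ proves the lemma. $\square$

### 2.2. The harmonic extension.

**LEMMA 2.3.** *Assume (A1), and let $g\in W$.*

(i) *We have $\|g\|_*^2\le4\|u\|^2$.*

(ii) *Under (A2), $2\|u\|^2\le\|g\|_*^2$.*

(iii) *If $\Omega_1$ is a convex polyhedron, then $\|u\|\le C(\Omega_1)\|g\|_*$.*

*Proof.* (i) Let $\mu\in W$ and $v=\mathcal R\mu$. Subtracting the identities $a(u,x_dv)=0$ and $a(v,x_du)=0$ gives $\int v\,\partial_du=\int u\,\partial_dv$. Hence
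$$(g,\mu)=-\int_{\Omega_1}\partial_d(uv)=-2\int_{\Omega_1}u\,\partial_dv\le2\|u\|\,(\mathcal S_1\mu,\mu)^{1/2}.$$

(ii) Extend the functions in $V$ by zero to the half-space. Let $V_t$ be the space of $H^1$ functions on $\{x_d>t\}$ that vanish outside $\Omega_1$. Write $v(t)$ for the trace on $x_d=t$, and $|v(t)|$ for its $L^2(\mathbf R^{d-1})$ norm. Define
$$E(t)=\max_{\varphi\in V_t}\Big\{2\int u(t)\varphi(t)\,dx'-\int_{x_d>t}|\nabla\varphi|^2\Big\}.$$
Then $E(0)=\|g\|_*^2$. If $L$ is the height of $\Omega_1$, then $|\varphi(t)|^2\le L\int_{x_d>t}|\nabla\varphi|^2$, so $0\le E(t)\le L^2\|\nabla u\|^2$.

Fix $s=t+\tau$ with $\tau>0$, and let $\Sigma=\{t<x_d<s\}$. The maximizer $\varphi$ for $E(s)$ satisfies
$$\int_{x_d>s}|\nabla\varphi|^2=E(s),\qquad\int_{x_d>s}\nabla\varphi\cdot\nabla u=|u(s)|^2.$$
By (A2), the downward translate of $\varphi$ by $\tau$ belongs to $V_t$. Therefore
$$E(t)-E(s)\ge2\int\big(u(t)-u(s)\big)\varphi(s)\,dx'=-2\int_\Sigma\varphi(s)\,\partial_du. \tag{2.4}$$

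Extend $\varphi$ to $\Sigma$ by even reflection in $x_d=s$. By (A2), the extension vanishes outside $\Omega_1$. It satisfies $\|\nabla\varphi\|_\Sigma\le E(s)^{1/2}$ and $\|\varphi-\varphi(s)\|_\Sigma\le\tau E(s)^{1/2}$. With $\eta=\min\{(x_d-t)_+/\tau,1\}$ we have $\eta\varphi\in H_0^1(\Omega_1)$, and so
$$0=a(u,\eta\varphi)=\frac1\tau\int_\Sigma\varphi\,\partial_du+\int_\Sigma\eta\,\nabla u\cdot\nabla\varphi+|u(s)|^2.$$
Combining this with (2.4) gives
$$E(t)-E(s)\ge2\tau|u(s)|^2-4\tau L\|\nabla u\|\,\|\nabla u\|_\Sigma.$$
Take $\tau=L/N$ and sum over the $N$ strips:
$$E(0)\ge2\tau\sum_{k=1}^N|u(k\tau)|^2-4L^2N^{-1/2}\|\nabla u\|^2.$$
Since $t\mapsto|u(t)|$ is continuous, the right side tends to $2\|u\|^2$ as $N\to\infty$.

(iii) Place the origin in $\Gamma_0$. Then $\Omega_1$ is described by $x_d>0$ and finitely many inequalities $\ell_k\cdot x'+\beta_kx_d<1$. With $\beta=\max|\beta_k|$, the point $y'=x'/(1+\beta x_d)$ lies in $\Gamma_0$ for each $x\in\Omega_1$. By convexity, the smooth change of variables $y=(y',x_d)$ maps $\Omega_1$ onto a domain satisfying (A2).

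Let $w\in H_0^1(\Omega_1)$ solve $\Delta w=u$. Convexity gives $\|w\|_{H^2}\le C\|u\|$ [10]. In the new variables,
$$v:=\frac{w}{y_d}=\int_0^1(\partial_dw)(y',ty_d)\,dt .$$
Minkowski's inequality and $\int_0^1t^{-1/2}dt=2$ give $\|v\|_{H^1}\le C\|w\|_{H^2}$. The function $v$ vanishes on $\Gamma_1$ and equals $\partial w/\partial x_d$ on $\Gamma_0$. Green's formula now yields $\|u\|^2=-(g,v)\le C\|g\|_*\|u\|$. $\square$

### 2.3. Example 1.

Let $d\ge3$, $\mathcal K=\mathcal K_1+\mathcal K_2$, and $p=x_1^2+x_2^2$. To apply $\mathcal K$ to $g$, we solve four independent Dirichlet problems in $\Omega_1$, with data $g$, $x_1g$, $x_2g$, and $pg$. We then form
$$\mathcal Kg=x_1\mathcal S_1(x_1g)+x_2\mathcal S_1(x_2g)-\tfrac12\,p\,\mathcal S_1g-\tfrac12\,\mathcal S_1(pg). \tag{2.5}$$
Under (A1), Lemmas 2.1 and 2.2 give
$$\|u\|^2\le(\mathcal Kg,g)\le2\|u\|^2,$$
and Lemma 2.3 converts these into bounds in terms of $\|g\|_*^2$. If $\mathcal S_2\le\kappa\mathcal S_1$, we also have $\mathcal S^{-1}\le\mathcal S_1^{-1}\le(1+\kappa)\mathcal S^{-1}$. Since $\mathcal K\mathcal S$ is self-adjoint in the $\mathcal S$ inner product, we obtain the following.

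**THEOREM 2.4.** *Let $d\ge3$ and assume (A2). Then*
$$\tfrac14\,\mathcal S_1^{-1}\le\mathcal K\le\mathcal S_1^{-1}. \tag{2.6}$$
*If $\mathcal S_2\le\kappa\mathcal S_1$, the spectrum of $\mathcal K\mathcal S$ lies in $[\frac14,1+\kappa]$. The iteration (1.1) with $\mathcal B=\mathcal K$ and $\alpha=8/(5+4\kappa)$ then satisfies*
$$\|e_n\|_{\mathcal S}\le\Big(\frac{3+4\kappa}{5+4\kappa}\Big)^n\|e_0\|_{\mathcal S}\qquad\forall\, e_0\in W.$$

Thus replacing the Neumann solve of the Dirichlet–Neumann method by (2.5) increases the condition number by at most a factor of four, whatever the shape or aspect ratio of the graph. We do not claim that this factor is sharp. For a convex polyhedron satisfying only (A1), (2.6) holds with an upper constant depending on $\Omega_1$.

There is no corresponding result for Neumann control. Under (A1), an operator $\mathcal B$ built from $\mathcal S_1^{-1}$, $\mathcal S_2^{-1}$, and bounded weights is bounded on $L^2(\Gamma_0)$. Hence $\mathcal B(\mathcal S_1^{-1}+\mathcal S_2^{-1})$ is compact on $W'$, and the error operator has spectral radius at least one.

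## 3. Discrete implementation with pointwise weights.

Let $d\ge3$, and let $\Omega_1$ be a convex polyhedron with face $\Gamma_0$, placed as in (A1). Let $V^h\subset V$ consist of the continuous piecewise linear functions on a shape-regular, quasi-uniform simplicial mesh of size $h$. Put $V_0^h=V^h\cap H_0^1(\Omega_1)$, and let $I_h$ denote nodal interpolation.

Let $x^{(k)}$ be the free nodes on $\Gamma_0$, with basis functions $\phi_k$. Let $\mathbf S_1$ be the Schur complement of the stiffness matrix on these nodes, and let $\mathbf M=\operatorname{diag}(\int_{\Gamma_0}\phi_k)$. Define
$$\mathbf K_{kl}=-\frac12\sum_{j=1}^2\big(x_j^{(k)}-x_j^{(l)}\big)^2(\mathbf S_1)_{kl},\qquad\mathbf B=\mathbf M^{-1}(\mathbf K+\gamma h\mathbf M)\mathbf M^{-1}. \tag{3.1}$$
The matrix $\mathbf K$ is applied by (2.5), with the weights acting on nodal values.

### 3.1. Discrete example 1.

**THEOREM 3.1.** *Under these assumptions, there are positive constants $\gamma_0,c,C$, independent of $h$, such that*
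$$c\,\mathbf S_1^{-1}\le\mathbf B\le C\gamma\,\mathbf S_1^{-1}\qquad\text{for all }\gamma\ge\gamma_0.$$
*If (A2) also holds, the constants depend only on $d$ and on the shape-regularity and quasi-uniformity constants.*

*Proof.* Given a vector $\mathbf r$, let $g$ be the interface finite element function with nodal vector $\mathbf g=\mathbf M^{-1}\mathbf r$. Let $u=\mathcal Rg$, let $u_h$ be the discrete harmonic extension of $g$, and put
$$\delta=h^{1/2}\|g\|_{\Gamma_0},\qquad\nu=(\mathbf r^T\mathbf S_1^{-1}\mathbf r)^{1/2}=\sup_{v\in V^h}\frac{\int_{\Gamma_0}I_h(gv)}{\|\nabla v\|}.$$
By convexity of the square and scaling, $\delta^2\le h\,\mathbf g^T\mathbf M\mathbf g\le C\delta^2$.

We first estimate $\nu$. The extension $g^0\in V^h$ of $g$ by zero nodal values satisfies $\|\nabla g^0\|\le C\delta/h$. Testing with $g^0$ gives $\delta\le C\nu$, and energy minimization gives $h\|\nabla u_h\|\le C\delta$. The difference $u-u_h$ lies in $H_0^1(\Omega_1)$, is $a$-orthogonal to $V_0^h$, and satisfies $\|\nabla(u-u_h)\|\le\|\nabla u_h\|$. On a convex domain, $\|D^2w\|\le\|\Delta w\|$ for $w\in H_0^1$ with $\Delta w\in L^2$ [10]. The Aubin–Nitsche argument therefore gives
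$$\|u-u_h\|+h\|\nabla u_h\|\le C\delta. \tag{3.2}$$

On each interface simplex, $|I_h(gv)-gv|\le Ch^2|\nabla'g|\,|\nabla'v|$, where $\nabla'$ is the tangential gradient. Inverse inequalities then give
$$\Big|\int_{\Gamma_0}I_h(gv)-(g,v)\Big|\le C\delta\|\nabla v\|\qquad\forall\, v\in V^h,$$
so $\nu\le\|g\|_*+C\delta$. The Scott–Zhang interpolant $v^h\in V^h$ of $v\in V$ satisfies $\|\nabla v^h\|+h^{-1/2}\|v-v^h\|_{\Gamma_0}\le C\|\nabla v\|$ [15]. Hence $\|g\|_*\le C(\nu+\delta)$. By Lemma 2.3 and (3.2),
$$\nu^2\sim\|g\|_*^2+\delta^2\sim\|u_h\|^2+\delta^2. \tag{3.3}$$

Next we derive a discrete form of (2.1). For $j=1,2$, let $w_j=I_h(x_ju_h)$, and let $z_j$ be its $a$-orthogonal projection onto $V_0^h$. Since $w_j-z_j$ is discrete harmonic,
$$\mathbf g^T\mathbf K\mathbf g=\sum_{j=1}^2\left(Q_j-\|\nabla z_j\|^2\right),\qquad Q_j=a(w_j,w_j)-a\big(u_h,I_h(x_j^2u_h)\big). \tag{3.4}$$
The contribution of an element $T$ to $Q_j$ is the value at $v=u_h$ of the quadratic form
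$$-\tfrac12\sum_{k,l}A_{kl}\big(x_j^{(k)}-x_j^{(l)}\big)^2v_kv_l .$$
Here the sum runs over the vertices of $T$, and $A$ is the element stiffness matrix. The coefficients of this form are $O(|T|)$. For constant $v$ it equals $v^2\int_T|\nabla x_j|^2=\|v\|_T^2$. Comparing a general linear $v$ with its mean, we see that the form differs from $\|v\|_T^2$ by at most $Ch\|\nabla v\|_T\|v\|_T$. Summing over $T$ gives
$$\big|Q_j-\|u_h\|^2\big|\le C\delta\|u_h\|. \tag{3.5}$$

For $\varphi\in V_0^h$ we have $a(u_h,I_h(x_j\varphi))=0$. Moreover, $\|\nabla(x_jv-I_h(x_jv))\|\le Ch\|\nabla v\|$ for $v\in V^h$. Consequently,
$$\begin{aligned}a(z_j,\varphi)&=a\big(I_h(x_ju_h),\varphi\big)-a\big(u_h,I_h(x_j\varphi)\big)\\&=a(x_ju_h,\varphi)-a(u_h,x_j\varphi)+O(\delta\|\nabla\varphi\|)\\&=2\int_{\Omega_1}u_h\,\partial_j\varphi+O(\delta\|\nabla\varphi\|).\end{aligned}$$
By (3.2), $\|\nabla z_j\|\le2\|\partial_ju\|_{-1}+C\delta$. Lemma 2.2 then gives $\sum_j\|\nabla z_j\|^2\le(\|u_h\|+C\delta)^2$. With (3.4), (3.5), and Young's inequality,
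$$\tfrac12\|u_h\|^2-C_0\delta^2\le\mathbf g^T\mathbf K\mathbf g\le3\|u_h\|^2+C_0\delta^2.$$
Finally, $\mathbf r^T\mathbf B\mathbf r=\mathbf g^T\mathbf K\mathbf g+\gamma h\,\mathbf g^T\mathbf M\mathbf g$. The theorem follows from (3.3) with $\gamma_0=C_0+1$. Only Lemma 2.3(iii) introduces a dependence on $\Omega_1$, and under (A2) part (ii) replaces it. $\square$

### 3.2. Implementation issues.

Let the second solver contribute a symmetric matrix $\mathbf S_2$ with $0\le\mathbf S_2\le\kappa\mathbf S_1$. Then $\mathbf B(\mathbf S_1+\mathbf S_2)$ has condition number $O(\gamma(1+\kappa))$. Gradient and conjugate gradient iterations therefore have mesh-independent rates whenever $\kappa$ is mesh independent. This includes the nonmatching grids of [6], under the hypotheses of its Lemmas 3.1 and 3.2. Those lemmas bound the interface projections and the discrete Steklov–Poincaré operators uniformly in the trace norms.

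The shift $\gamma$ must exceed a threshold that we have not computed, but overestimating it costs only a linear factor in the condition number. In a partition into many convex polyhedra, $\mathbf S_1$ is a face block of a local Schur complement. Thus (3.1) can also serve as an inexact face solver in substructuring methods [19].

## 4. Dirichlet control with interior subdomains.

Now assume (A3) and $d\ge3$. For $w\in H^2\cap H_0^1(\Omega_1)$, Green's formula reads
$$\int_{\Omega_1}u\,\Delta w=\Big(g,\frac{\partial w}{\partial n_1}\Big). \tag{4.1}$$
On this space $\Delta$ is an isomorphism onto $L^2(\Omega_1)$, and $\partial/\partial n_1$ is a bounded surjection onto $H^{1/2}(\Gamma_0)$. Hence $\|u\|\sim\|g\|_{-1/2,\Gamma_0}$.

### 4.1. Example 2.

Let $\widetilde{\mathcal K}=\sum_{j=1}^d\mathcal K_j$, which costs $d+2$ solves. For smooth $g$, let $\mathbf z\in H_0^1(\Omega_1)^d$ solve $\Delta\mathbf z=\nabla u$. Then
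$$\sum_j\|\partial_ju\|_{-1}^2=\|\nabla\mathbf z\|^2=\int_{\Omega_1} u\operatorname{div}\mathbf z .$$
In terms of the harmonic function $q=\operatorname{div}\mathbf z-u/2$, Lemma 2.1 becomes
$$(\widetilde{\mathcal K}g,g)=(d-2)\|u\|^2-4\int_{\Omega_1}uq.$$

We estimate $q$ by the argument of [4]. Choose a smooth $\sigma$ with $\sigma=0$ and $\nabla\sigma=n_1$ on $\Gamma_0$, and let $v=\mathbf z\cdot\nabla\sigma-\sigma u/2$. Then $v=0$ on $\Gamma_0$, and
$$\Delta v=2\nabla\mathbf z:D^2\sigma+\mathbf z\cdot\nabla\Delta\sigma-\tfrac12u\,\Delta\sigma.$$
Thus $\|v\|_{H^2}\le C\|u\|$. On $\Gamma_0$ we have $\partial v/\partial n_1=q$, and $q$ is harmonic, so $\|q\|_{H^1}\le C\|u\|$. Taking $\Delta w=q$ in (4.1) and using $H^3$ regularity gives
$$(\widetilde{\mathcal K}g,g)\ge(d-2)\|u\|^2-C\|g\|_{-3/2,\Gamma_0}\|u\|. \tag{4.2}$$

For every $\epsilon>0$, we have $\|g\|_{-3/2,\Gamma_0}\le\epsilon\|g\|_{-1/2,\Gamma_0}$ whenever the support of $g$ has sufficiently small diameter. Otherwise, compactness of the embedding would produce a nonzero element of $H^{-1/2}(\Gamma_0)$ supported at a point, and none exists. For such $g$, (2.1) and (4.2) give $(\widetilde{\mathcal K}g,g)\sim\|g\|_{-1/2,\Gamma_0}^2$.

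Let $\{\chi_k\}$ be a finite smooth partition of unity on $\Gamma_0$ with supports this small. Since $\sum_k\|\chi_kg\|_{-1/2,\Gamma_0}^2\sim\|g\|_{-1/2,\Gamma_0}^2$ for all $g$, we have proved the following.

**THEOREM 4.1.** *Let $d\ge3$ and assume (A3). For every sufficiently fine finite smooth partition of unity, the symmetric pointwise scheme $\mathcal B=\sum_k\chi_k\widetilde{\mathcal K}\chi_k$ satisfies (1.2). Hence (1.1) converges geometrically for small $\alpha>0$.*

## 5. Lower bounds and the planar case.

The results of this section concern the continuous problem. We use the following standard facts [7, 12]. On a smooth part of the interface, $\mathcal S_i$ is a classical pseudodifferential operator with a locally determined symbol. Modulo smoothing operators, it equals $a_i|D|$ on a flat part. The same is true on a smooth planar curve parametrized by arc length.

### 5.1. The number of solves.

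Assume (A1). A scheme with at most three solves, concurrent or successive, has the form
$$y_k=\mathcal S_{i_k}\Big(b_kg+\sum_{l<k}b_{kl}y_l\Big)\quad(k=1,2,3),\qquad\mathcal Bg=\zeta_0g+\sum_{k=1}^3\zeta_ky_k. \tag{5.1}$$
We take all weights real and in $C^\infty(\Gamma_0)$. We take the $b_{kl}$ compactly supported, so that every Dirichlet datum is admissible when $g\in C_c^\infty(\Gamma_0)$. As in (2.5), the solves that produce the residual are not counted.

**THEOREM 5.1.** *Under (A1), in any dimension $d\ge2$, no scheme (5.1) satisfies (1.2). In particular, none makes (1.1) a strict contraction in $\|\cdot\|_{\mathcal S}$.*

*Proof.* Suppose (1.2) holds. Let $U$ be open with compact closure in $\Gamma_0$. Test (1.2) with the real and imaginary parts of $\chi e^{it\omega\cdot x}$, where $\chi\in C_c^\infty(U)$ and $|\omega|=1$. As $t\to\infty$, the squared $W'$ norm of this function is comparable to $t^{-1}\|\chi\|_{\Gamma_0}^2$, with constants independent of $\chi$. Hence the symbol of $\mathcal B$ has no terms of degree $\ge0$ on $U$, and its term of degree $-1$ has positive real part.

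Write $\mathcal B=\mathcal B_0+\dots+\mathcal B_3$, where $\mathcal B_p$ collects the products containing $p$ solves. The term of degree three must vanish, so $\zeta_3b_{32}b_{21}b_1=0$ on $U$. One of these four functions vanishes on a nonempty open subset. Shrinking $U$, we may assume that $\mathcal B_3$ is smoothing on $U$.

By the composition formula for symbols, the term of degree $j$ in $\mathcal B_p$ has parity $(-1)^{p-j}$ under $\xi\mapsto-\xi$. In each degree, $\mathcal B_1$ and $\mathcal B_0+\mathcal B_2$ therefore have opposite parities. It follows that the terms of degree $\ge0$ in $\mathcal B_1$ vanish. Averaging over $\pm\xi$ shows that its term of degree $-1$ has positive real part.

The operator $\mathcal B_1$ has amplitude $\mu(x,y)|\xi|$, where $\mu(x,y)=\boldsymbol\zeta(x)\cdot\mathbf b(y)$, $\boldsymbol\zeta=(a_{i_k}\zeta_k)_{k=1}^3$, and $\mathbf b=(b_k)_{k=1}^3$. With $\omega=\xi/|\xi|$ and $H=D_y^2\mu(x,x)$, its symbol begins
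$$\mu(x,x)|\xi|-i\,\omega\cdot\nabla_y\mu(x,x)-\frac{\operatorname{tr}H-\omega^TH\omega}{2|\xi|}.$$
So $\boldsymbol\zeta\cdot\mathbf b=0$ and $\boldsymbol\zeta\cdot\partial_j\mathbf b=0$ on $U$. Also $H$ has rank at least two, since otherwise the last term vanishes for some $\omega$. This settles $d=2$.

For $d\ge3$, differentiating the two identities gives
$$\partial_i\boldsymbol\zeta\cdot\mathbf b=0,\qquad\partial_i\boldsymbol\zeta\cdot\partial_j\mathbf b=-H_{ij},\qquad\partial_i\partial_j\boldsymbol\zeta\cdot\mathbf b=H_{ij}.$$
Choose axes so that, at one point, $H$ is diagonal with $H_{11}H_{22}\ne0$. There the matrix of scalar products of $(\boldsymbol\zeta,\partial_1\boldsymbol\zeta,\partial_2\boldsymbol\zeta,\partial_1^2\boldsymbol\zeta)$ with $(\partial_1^2\mathbf b,\partial_1\mathbf b,\partial_2\mathbf b,\mathbf b)$ is lower triangular, with diagonal $(H_{11},-H_{11},-H_{22},H_{11})$. It has rank four, although all the vectors lie in $\mathbf R^3$. This is a contradiction. $\square$

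### 5.2. Smooth weights in the plane.

Let $d=2$ and assume (A3). Parametrize $\Gamma_0$ by the angle $\theta$ induced by a Riemann map from the unit disk onto $\Omega_1$. The derivative $\rho$ of $\theta$ with respect to arc length is smooth and positive. With $D=-i\,d/d\theta$, conformal invariance gives $\mathcal S_1=\rho|D|$ exactly. The operator $\mathcal S_2-a_2\mathcal S_1$ is smoothing.

Let $\mathcal A$ be the real algebra generated by $\mathcal S_1$, $\mathcal S_2$, all $C^\infty$ weights, $d/d\theta$, and all smoothing operators. The last class includes coarse corrections with smooth basis functions.

**THEOREM 5.2.** *Let $d=2$ and assume (A3). For every finite-dimensional subspace $\mathcal V\subset\mathcal A$ and every $\epsilon>0$, there is a nonzero $e\in C^\infty(\Gamma_0)$ such that*
$$\min_{\mathcal B\in\mathcal V}\|e-\mathcal B\mathcal Se\|_{\mathcal S}\ge(1-\epsilon)\|e\|_{\mathcal S}.$$

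*Proof.* For smooth $b$, the operators $|D|$ and $D$ agree on $be^{ik\theta}$ up to an error that is $O(k^{-\infty})$ in $C^\infty$ as $k\to+\infty$. Hence every $T\in\mathcal A$ satisfies
$$Te^{ik\theta}=p_T(\theta,k)e^{ik\theta}+O(k^{-\infty}),$$
where $p_T$ is a polynomial in $k$ with smooth coefficients. Since $T$ is real, it is smoothing exactly when $p_T=0$. If $T=\mathcal B\mathcal S$, then $p_T=(1+a_2)k\,p_{\mathcal B\rho}$, which has no constant term.

Give $\mathcal T=\mathcal V\mathcal S$ a norm $|\cdot|$. Write $\mathcal T=\mathcal T_0\oplus\mathcal T_1$, where $\mathcal T_0$ consists of its smoothing elements. Let $J\ge1$ bound the degrees of the $p_T$, and set
$$\varphi_k=\frac{\cos k\theta}{\|\cos k\theta\|_{\mathcal S}},\qquad\psi_l=\frac1J\sum_{j=1}^J\varphi_{jl}.$$
We claim that, for large $l$,
$$\|T_1\psi_l\|_{\mathcal S}\ge c\,l\,|T_1|\qquad\forall\, T_1\in\mathcal T_1. \tag{5.2}$$
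Write $p_{T_1}=\sum_{n=1}^Jp_n(\theta)k^n$. The $p_n$ lie in a fixed finite-dimensional space of smooth functions. On that space, modulations by the distinct frequencies $\pm jl$ are uniformly asymptotically orthogonal. Hence
$$\|T_1\psi_l\|_{\mathcal S}^2\ge c\sum_{j=1}^J\|p_{T_1}(\cdot,jl)\|_{\Gamma_0}^2-O(l^{-\infty})|T_1|^2.$$
The matrix $(j^n)_{j,n=1}^J$ is invertible, so the sum is at least $c\sum_nl^{2n}\|p_n\|_{\Gamma_0}^2$. Since $T_1\mapsto p_{T_1}$ is injective, (5.2) follows.

Fix $0<\delta<1/3$. Choose a smooth $e'$ that maximizes $\dim\mathcal T_0e'$, scaled so that $\|e'\|_{\mathcal S}\le\delta$. Let $\mathcal T_0'$ be a complement in $\mathcal T_0$ of $\{T\in\mathcal T_0:Te'=0\}$. For $l>k$, put
$$e=e'+\varphi_k+\delta\psi_l.$$
Below, $c$ and $C$ are independent of $k$ and $l$, and $C_k$ is independent of $l$.

For $T_0\in\mathcal T_0$, we have $\|T_0(e-e')\|_{\mathcal S}=o(1)|T_0|$ as $k\to\infty$, uniformly in $l$. So for large $k$, $\|T_0e\|_{\mathcal S}\ge c|T_0|$ on $\mathcal T_0'$. The maximality of $\dim\mathcal T_0e'$ then forces $\mathcal T_0e=\mathcal T_0'e$. Every $y\in\mathcal Te$ can therefore be written as $y=T_0e+T_1e$, with $T_0\in\mathcal T_0'$ and $T_1\in\mathcal T_1$.

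Let $T^*$ denote the $L^2$ adjoint. Since $T_1^*\mathcal ST_0$ is smoothing, $|(\mathcal ST_0e,T_1\psi_l)|\le C|T_0||T_1|$. Also $\|T_1(e'+\varphi_k)\|_{\mathcal S}\le C_k|T_1|$. Together with (5.2), these bounds give
$$\|y\|_{\mathcal S}\ge c\left(|T_0|+l\,|T_1|\right)$$
once $l$ is large in terms of $k$. On the other hand,
$$|(y,\mathcal S\varphi_k)|\le|(e,T_0^*\mathcal S\varphi_k)|+|(e,T_1^*\mathcal S\varphi_k)|\le o(1)|T_0|+C_k|T_1|.$$
Choosing first $k$ and then $l$, we obtain $|(y,\mathcal S\varphi_k)|\le\delta\|y\|_{\mathcal S}$ for all $y\in\mathcal Te$. The distance from $\varphi_k$ to $\mathcal Te$ is thus at least $1-\delta$. Since $\|e-\varphi_k\|_{\mathcal S}\le2\delta$,
$$\operatorname{dist}(e,\mathcal Te)\ge\frac{1-3\delta}{1+2\delta}\,\|e\|_{\mathcal S}.$$
Taking $\delta$ small completes the proof. $\square$

The error $e$ arises from actual data. Take $\lambda_0=0$, $f=0$ in $\Omega_2$, and $f=-\Delta w$ in $\Omega_1$, where $w$ is smooth with $w=0$ and $\partial w/\partial n_1=\mathcal Se$ on $\Gamma_0$. Then $r(0)=\mathcal Se$.

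Now fix finitely many smooth weights and a number $n$ of solves and multiplications. Everything that can be formed from $r(0)$ with these operations and linear combinations lies in $\mathcal V\,r(0)$, for one finite-dimensional $\mathcal V$. This remains true when the scalar coefficients depend on the data. So no such method guarantees any fixed error reduction after $n$ operations. In particular, this applies to variable steps and to Krylov acceleration.

### 5.3. Example 3.

Theorem 5.2 fails if $C^\infty$ is replaced by any finite smoothness. We use complex weights, each of which stands for a pair of real ones. The projections onto the frequencies $k\ge0$ and $k\le0$ are pointwise schemes, because
$$\Pi_\pm=\tfrac12\left(I+e^{\mp i\theta}|D|e^{\pm i\theta}-|D|\right),\qquad|D|=\rho^{-1}\mathcal S_1.$$
Fix an integer $m\ge1$, and put $s=m+\frac12$ and $n_j=8^j$. Define
$$b(\theta)=\sum_{j\ge0}n_j^{-m-1}e^{in_j\theta},\qquad\mathcal G=\Pi_+b\,\Pi_-,$$
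$$\mathcal B=\operatorname{Re}\;\Pi_-\bar b\,\Pi_+(I+|D|)^{2m+1}\mathcal G\rho^{-1}. \tag{5.3}$$
Here $\mathcal G$ is a Hankel operator with lacunary symbol; see [14] for such operators. The Weierstrass function $b$ belongs to $C^{m,\beta}$ for every $\beta<1$, so it is a multiplier on $H^t$ for $|t|\le s$. Since $\Gamma_0$ is smooth, $\mathcal S_1$ is defined on all distributions.

**THEOREM 5.3.** *Let $d=2$ and assume (A3). For every integer $m\ge1$, (5.3) is a symmetric pointwise scheme with $C^m$ weights that satisfies (1.2). Hence (1.1) converges geometrically for small $\alpha>0$.*

*Proof.* Use the norms $|y|_t^2=\sum_k(1+|k|)^{2t}|\hat y(k)|^2$. For real $r$ and $g=r/\rho$, we have $(\mathcal Br,r)=2\pi|\mathcal Gg|_s^2$, and the corresponding bilinear form is symmetric. Let $g_k=\hat g(-k)$ and $N^2=\sum_{k\ge0}|g_k|^2/(1+k)$. As $g$ is real, $N\sim\|r\|_{W'}$. It remains to prove that $|\mathcal Gg|_s\sim N$.

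We have $\mathcal Gg=\sum_jy_j$, where
$$y_j=n_j^{-m-1}\sum_{0\le k\le n_j}g_ke^{i(n_j-k)\theta}.$$
Set
$$t_j^2=n_j^{-1}\sum_{0\le k\le n_j}|g_k|^2,\qquad\tilde t_j^{\,2}=n_j^{-1}\sum_{0\le k\le n_j/2}|g_k|^2,$$
so that $|y_j|_0=n_j^{-s}t_j$. Summing a geometric series gives $\|t\|_{\ell^2}\le2N$. The least $n_j\ge2k$ is at most $16(1+k)$, so $\|\tilde t\|_{\ell^2}\ge N/4$.

Only the $y_i$ with $i\ge j$ have frequencies in $(n_{j-1},n_j]$; for $j=0$ we read this window as $[0,1]$. The part of $\mathcal Gg$ in this window has $H^s$ norm at most $2^s\sum_{i\ge j}8^{-s(i-j)}t_i$. Young's inequality gives $|\mathcal Gg|_s\le CN$.

The part of $\mathcal Gg$ in the window $[n_j/2,n_j]$ has $H^s$ norm at least
$$2^{-s}\Big(\tilde t_j-\sum_{i>j}8^{-s(i-j)}t_i\Big).$$
These windows are disjoint, and $\sum_{i\ge1}8^{-si}<1/20$ because $s\ge3/2$. The triangle inequality in $\ell^2$ and Young's inequality give
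$$|\mathcal Gg|_s\ge2^{-s}\left(\tfrac14-\tfrac1{10}\right)N.\qquad\square$$
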